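# From Q(λ) to Mixed Q-learning: the Optimal Eligibility Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Eligibility traces usually decay geometrically, and only their decay rate λ is tuned. We determine the best trace among all those whose weights depend on the age of a visit and on which later actions were greedy. Stepsizes are $1/N(s,a)$, and the greedy action is played with probability τ. A trace is judged by the worst ratio, over all directions and all problems with equal noise variances, between its asymptotic covariance and that of the optimal gain matrix. For $\tau>\gamma^2$ the smallest possible ratio is

$$k^*=\frac12\Big(1+\frac1{\sqrt{1-\gamma^2/\tau}}\Big).$$

Exactly one trace attains it, and this trace is not geometric. It adds a large Q-learning step to one half of Watkins' trace for $\lambda=1/\tau$. The resulting algorithm, MQ-learning, has the cost of Q-learning, and its covariance equals $k^*$ times the optimal one on every such problem. By contrast, the best ratio for Q(λ), over all λ and all multiples of the stepsize, lies between $(k^*-\frac12)^2$ and $(k^*)^2$. For $\tau\le\gamma^2$ no trace has a finite ratio. The case $\tau=1$ gives the same results for TD(λ).

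## 1 Introduction

TD(λ) [Sutton, 1988] and Q(λ) [Watkins, 1989] spread each temporal difference over the recent past with geometrically decreasing weights. This raises two questions: how λ should be chosen, and whether geometric weights are the right ones.

Garcia and Serre [2001] gave the first question a precise form. They read the trace as a gain matrix, calculated the gain that minimizes the asymptotic variance of Q-learning, and fitted one to the other. They obtained the stepsizes $1/N(s,a)$, with $\lambda\approx1/\tau$ when $\tau>\gamma$ and $\lambda=1/\gamma$ otherwise. Their calculation replaces the trace by an approximation of its mean. It therefore leaves open how close an actual trace, with its own fluctuations, can come to the optimal gain.

Other analyses of λ give error curves for a given chain [Singh and Dayan, 1998] or upper bounds for phased updates [Kearns and Singh, 2000]. Non-geometric weights have been derived from variance models for a single return [Konidaris *et al.*, 2011; Daley *et al.*, 2024]. Several rules for weighting exploratory actions have been compared through their contraction properties [Precup *et al.*, 2000; Harutyunyan *et al.*, 2016; Munos *et al.*, 2016; Daley *et al.*, 2023]. To our knowledge, none of this work identifies a trace that is optimal for the error of the learning algorithm itself.

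The optimal covariance can be reached by other means, namely by estimating a full gain matrix [Devraj and Meyn, 2017] or by averaging the iterates [Polyak and Juditsky, 1992; Li *et al.*, 2023]. Our subject is what the trace alone can do for the current iterate.

We solve this problem exactly. After defining general traces (section 2), we calculate their asymptotic covariance (section 3). For one trace, this covariance has a closed form on every problem (section 4). We prove that this trace is the unique minimax one (section 5). Its loss relative to the optimal gain is of order $(1-\gamma)^{-1/2}$ when $\tau\ge\gamma$, whereas every Q(λ) loses at least order $(1-\gamma)^{-1}$. The gap persists on large dense problems even when Q(λ) is tuned to the problem (section 6).

The optimal rule mixes a one-step target with a Monte Carlo target. Such mixtures are a known heuristic in deep reinforcement learning [Hausknecht and Stone, 2016; Bellemare *et al.*, 2016; Ostrovski *et al.*, 2017]. What is new here is the weights, the covariance identity and the optimality theorem.

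## 2 Q-learning with a general trace

Consider a finite Markov Decision Process (MDP) with $n_S$ states, $n_A$ actions, transition probabilities $p(s'|s,a)$, bounded random rewards and discount factor $0<\gamma<1$. We assume that the optimal policy $\pi^*$ is unique. We write $x=(s,a)$ for a pair and $e_x$ for its basis vector.

At time $n$ the learner holds a policy $\pi_n$. It plays the *greedy* action $\pi_n(s_n)$ with probability $\tau>0$, and otherwise an *exploratory* action drawn uniformly among the others. Let $\chi_n$ be 1 in the first case and 0 in the second. We take $\tau<1$ if $n_A>1$, and $\tau=1$ if $n_A=1$, which is policy evaluation.

A *trace* is a sequence $H$ of functions $H_j:\{0,1\}^j\to\mathbb R$, $j\ge0$, not all zero. It defines the algorithm

$$
\begin{aligned}
z_n&=\sum_{j=0}^{n}H_j(\chi_{n-j+1},\dots,\chi_n)\,e_{x_{n-j}},\\
d_n&=r_n+\gamma Q_n(s_{n+1},\pi_n(s_{n+1}))-Q_n(x_n),\\
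Q_{n+1}(x)&=Q_n(x)+\frac{z_n(x)\,d_n}{N_n(x)},
\end{aligned}\tag{1}
$$

where $N_n(x)$ counts the visits to $x$ up to and including time $n$. Unvisited pairs are not updated. Any constant multiplying the stepsize is absorbed in $H$. We require

$$\sum_j(j+1)\|H_j\|<\infty,$$

where $\|H_j\|$ is the $L^2$ norm under independent Bernoulli(τ) arguments.

Put $h_j=H_j(1,\dots,1)$. A trace is *cut* if $H_j$ vanishes at every other point. Watkins' Q(λ) with stepsize $g/N$ is the cut trace $h_j=g(\gamma\lambda)^j$. For it, our requirement is $\gamma^2\lambda^2\tau<1$, the condition for a finite second moment. Multi-step returns and their averages, Tree Backup, Retrace, uncut Q(λ) and truncated importance sampling also have the form (1).

We assume that the chain $(x_n)$ obtained for $\pi_n=\pi^*$ is irreducible, with invariant distribution μ. We study (1) on the event

$$\mathcal C=\{\pi_n=\pi^*\text{ for all large }n\},$$

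assumed to have positive probability. There are two natural choices of $\pi_n$.

- If $\pi_n$ is greedy for $Q_n$, as in Watkins' algorithm, then $\mathcal C$ contains the event $Q_n\to Q^*$ on which Garcia and Serre work. We do not claim that it has probability one. Related Monte Carlo control methods can fail to converge [Oliviers and Vinnicombe, 2026].
- If $\pi_n$ is greedy for an ordinary Q-learning table run on the same trajectory, then $\mathcal C$ has probability one. Indeed every pair is visited infinitely often, so that table, with stepsizes $1/N$, converges almost surely to $Q^*$ [Tsitsiklis, 1994].

For policy evaluation, $\mathcal C$ always holds.

## 3 Asymptotic covariance of a trace

Let $K$ be the transition matrix on pairs under $\pi^*$, so that $K(x,(s',a'))=p(s'|x)\mathbb 1_{a'=\pi^*(s')}$. Set

$$M=\operatorname{diag}(\mu),\qquad G=(I-\gamma K)^{-1}.$$

The noise $\varepsilon_n=r_n+\gamma V^*(s_{n+1})-Q^*(x_n)$ has conditional mean zero. Denote its conditional variance by $\sigma^2(x_n)$. The optimal gain of Garcia and Serre is $\Gamma^*=GM^{-1}$, and the corresponding covariance is

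$$\Sigma^*=G\operatorname{diag}(\sigma^2/\mu)\,G^T.$$

### 3.1 The limit law

With expectations taken for the stationary chain under $\pi^*$, define

$$F=M^{-1}E[z_ne_{x_n}^T],\qquad B=F(I-\gamma K),\qquad R=M^{-1}E[\sigma^2(x_n)z_nz_n^T]M^{-1}.$$

Put $A=B-\frac12I$ and

$$\Sigma=\int_0^\infty e^{-tA}Re^{-tA^T}dt.\tag{2}$$

We call $A$ *stable* if its eigenvalues have positive real parts. In that case

$$AS+SA^T\succeq R\quad\Longrightarrow\quad\Sigma\preceq S,\tag{3}$$

with equality on the right if there is equality on the left.

**Proposition 1**

*If $A$ is stable, then conditionally on $\mathcal C$, $\sqrt n(Q_n-Q^*)$ converges in law to $\mathcal N(0,\Sigma)$. Without stability, any limit law has, in each direction, a second moment at least equal to the possibly infinite value given by (2). Both statements remain true if $H_0$ depends on $x_n$.*

**Proof:** Suppose first that $\pi_n=\pi^*$ from a fixed time on. The trace then differs from a stationary one by an almost surely summable sequence, because $\sum_j j\|H_j\|<\infty$. So the following almost sure estimates need only be checked under stationarity.

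Let $b_n=e_{x_n}-\gamma e_{(s_{n+1},\pi^*(s_{n+1}))}$, so that $E[z_nb_n^T]=MB$. The $j$-th term of $z_nb_n^T$ is a function of $x_{n-j},\dots,x_{n+1}$ with $L^2$ norm $O(\|H_j\|)$. Once centered, it is a centered function of $x_{n-j}$ plus $j+1$ martingale differences. By the Poisson equation and Doob's inequality, the maximum of its partial sums up to time $n$ has $L^2$ norm $O((j+1)\|H_j\|\sqrt n)$.

Sum over $j$ and apply the Borel–Cantelli lemma along the powers of 2. This gives

$$\sum_{i<n}(z_ib_i^T-MB)=O(n^{0.6}),\qquad\text{and likewise}\qquad N_n=n\mu+O(n^{0.6}).$$

The ergodic theorem gives $\sum_{i<n}|z_i|^2=O(n)$, $|z_n|=o(\sqrt n)$, and $\frac1n\sum_{i<n}\sigma^2(x_i)z_iz_i^T\to MRM$.

Set $L_n=n\operatorname{diag}(N_n\vee1)^{-1}$, $B_n=L_nz_nb_n^T$ and $S_n=\sum_{i<n}(B_i-B)$. Then $L_n=M^{-1}+O(n^{-0.4})$ and $S_n=O(n^{0.6})$. The error $\Delta_n=Q_n-Q^*$ satisfies

$$\Delta_{n+1}=\Delta_n-\tfrac1nB_n\Delta_n+\tfrac1nL_nz_n\varepsilon_n.$$

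Substituting $y_n=(I+S_n/n)\Delta_n$ yields

$$y_{n+1}=\big(I-\tfrac1nB+E_n\big)y_n+\tfrac1n\xi_n+O\big(n^{-2}(1+|z_n|^2)\big),\tag{4}$$

where $\|E_n\|=O(n^{-1.4}(1+|z_n|))$ is summable and $\xi_n=(I+\frac{S_n}{n+1})L_nz_n\varepsilon_n$. Each $\xi_n$ is a predictable multiple of $\varepsilon_n$. The conditional covariances of the $\xi_n$ converge to $R$ in the Cesàro sense, and $\sum_{i<n}\xi_i=O(n^{0.6})$.

If $A$ is stable, choose a norm and $\beta\in(0.5,0.7)$ with $\|I-B/n\|\le1-\beta/n$ for large $n$. Let $y^\circ_{n+1}=(I-B/n)y_n^\circ+\xi_n/n$. Summation by parts gives $y_n^\circ=O(n^{-0.4})$. The inputs to the recursion for $y_n-y_n^\circ$ are therefore $O(n^{-1.8}(1+|z_n|^2))$. They remain summable after multiplication by $n^\beta$, so $y_n-y_n^\circ=O(n^{-\beta})$.

Now $\sqrt n\,y_n^\circ$ is a sum of martingale increments bounded by a multiple of $(i/n)^{\beta-1/2}|z_i|/\sqrt i$, which tends to zero uniformly in $i\le n$. Their conditional covariances add up, in the limit, to $\int_0^1v^{B-I}Rv^{B^T-I}dv=\Sigma$. Under these two conditions the martingale central limit theorem gives convergence to $\mathcal N(0,\Sigma)$, which persists after conditioning on any fixed event of positive probability [Hall and Heyde, 1980, chapter 3].

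Without stability, run (4) from $n'=\lfloor e^{-t_0}n\rfloor$ to $n$, for a fixed $t_0$. The matrix products over this range are bounded. Thus $\sqrt n\,y_n$ equals $(e^{-t_0A}+o(1))\sqrt{n'}\,y_{n'}+o(1)$ plus a martingale term. That term is asymptotically Gaussian and independent of the history at time $n'$, and its covariance is the integral (2) over $[0,t_0]$. Letting $t_0$ grow proves the second statement.

Finally, $\mathcal C$ is the increasing union of the events on which $\pi_n=\pi^*$ from a fixed time on. On each of them the algorithm coincides with a process of the kind just treated. □

### 3.2 Cut traces

For a cut trace, $F$ and $R$ are explicit. The link between the mean trace and a resolvent is known [Pitis, 2018; van Hasselt *et al.*, 2021]. We also need the second moment.

**Proposition 2**

*For a cut trace, let $D_j=\operatorname{diag}\big((\tau K)^j\sigma^2/\mu\big)$. Then*

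$$F=\sum_jh_j(\tau K)^j,\qquad R=\sum_jh_j^2D_j+\sum_{i>j}h_ih_j\big[(\tau K)^{i-j}D_j+D_j(\tau K^T)^{i-j}\big].\tag{5}$$

*In particular, for $h_j=(\gamma\lambda)^j$,*

$$F=(I-\gamma\lambda\tau K)^{-1},\quad R=FW+WF^T-W,\quad W=\operatorname{diag}\Big(\frac{(I-\gamma^2\lambda^2\tau K)^{-1}\sigma^2}{\mu}\Big).\tag{6}$$

**Proof:** For $i\ge j$, the probability that $x_{n-i}=x$, $x_{n-j}=y$, $x_n=y'$ and that the last $i$ actions are greedy is $\mu(x)(\tau K)^{i-j}(x,y)(\tau K)^j(y,y')$. Expanding $z_n$ gives (5), and summing the geometric series gives (6). □

### 3.3 The criterion

Fix γ and τ. The *inefficiency* $\mathcal E(H)$ of a trace is the smallest $\kappa\le\infty$ such that

$$\Sigma\preceq\kappa\,\Sigma^*\quad\text{for every MDP with constant }\sigma>0.$$

The matrix order covers every linear function of $Q$, in particular values and differences between actions.

Constant noise is the worst case under a bound on the variances, because $R$ and $\Sigma^*$ increase with $\sigma^2$ while $A$ does not depend on it. Hence on an arbitrary MDP,

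$$\Sigma\preceq\mathcal E(H)\,\sigma_{\max}^2\,GM^{-1}G^T.\tag{7}$$

Throughout we put $\rho=\gamma/\sqrt\tau$ and, when $\rho<1$,

$$C=\frac1{\sqrt{1-\rho^2}},\qquad k^*=\frac{1+C}2.$$

## 4 Mixed Q-learning

Assume $\tau>\gamma^2$, and let $z_n^{1/\tau}$ be Watkins' trace for $\lambda=1/\tau$. By (6) it has $F=G$, so its mean gain $FM^{-1}$ is exactly $\Gamma^*$. Its noise, however, is governed by

$$w=(I-\rho^2K)^{-1}\sigma^2,$$

which is the variance of a whole importance-weighted return. We correct this by adding a one-step update.

### 4.1 An exact covariance

For a positive function $c$ on pairs, consider (1) with

$$z_n=\tfrac12\big(z_n^{1/\tau}+c(x_n)\,e_{x_n}\big).\tag{8}$$

We call the case $c\equiv C$ *Mixed Q-learning*, or MQ-learning, and denote its trace by $H^*$. It depends only on γ and τ.

**Theorem 1**

*For the trace (8), $A$ is stable on every MDP. If $\sigma>0$ and $c=\sqrt w/\sigma$, then*

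$$\Sigma=G\operatorname{diag}\Big(\frac{\sigma(\sigma+\sqrt w)}{2\mu}\Big)G^T.\tag{9}$$

*In particular, MQ-learning satisfies $\Sigma=k^*\Sigma^*$ on every MDP with constant σ, and $\mathcal E(H^*)=k^*$.*

**Proof:** We have $F=\frac12(G+\operatorname{diag}c)$, hence $A=\frac12\operatorname{diag}(c)(I-\gamma K)$. This matrix is stable by Gershgorin's theorem.

Expand $z_nz_n^T$, using (6) for the first term of (8) and $E[z_n^{1/\tau}e_{x_n}^T]=MG$ for the cross terms. We get

$$4R=GY+YG^T+\operatorname{diag}\Big(\frac{c^2\sigma^2-w}{\mu}\Big),\qquad Y=\operatorname{diag}\Big(\frac{w+c\sigma^2}{\mu}\Big).\tag{10}$$

The choice $c=\sqrt w/\sigma$ cancels the last term. If $S$ is the right side of (9), then

$$AS=\tfrac14\operatorname{diag}\Big(\frac{\sqrt w(\sigma+\sqrt w)}\mu\Big)G^T=\tfrac14YG^T.$$

Thus $AS+SA^T=R$, and $\Sigma=S$ by (3). For constant σ we have $\sqrt w=C\sigma$, which gives the last statement. □

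In the forward view, MQ-learning uses the stepsize $k^*/N$. Its target puts weight $C/(1+C)$ on the one-step return and $1/(1+C)$ on the importance-weighted Monte Carlo return.

### 4.2 Efficient implementation

The lazy updates of Wiering and Schmidhuber [1998] apply. Between two exploratory actions, $z_n^{1/\tau}(x)=\phi_nZ(x)$, where $\phi_n$ is multiplied by $\gamma/\tau$ at each step and $Z(x)$ changes only when $x$ is visited. The count $N(x)$ is also constant between visits. The pending update of $Q(x)$ can therefore be recovered from the running sum $D=\sum\phi_nd_n$.

**MQ-learning Algorithm**

```
Sync(x):   (called before every read of Q(x))
  if Z(x) ≠ 0 then Q(x) ← Q(x) + Z(x)(D − D0(x)) / (2N(x))
  D0(x) ← D

Q = N = Z = 0;  D = 0;  φ = 1;  List = ∅
for n = 0, 1, 2, ... do
  choose a_n;  x ← (s_n, a_n)
  if a_n is greedy then φ ← φγ/τ
  else
    for y in List do Sync(y); Z(y) ← 0
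    List ← ∅;  D ← 0;  φ ← 1
  Sync(x);  N(x) ← N(x) + 1;  Z(x) ← Z(x) + 1/φ;  add x to List
  observe (s_{n+1}, r_n) and compute d_n as in (1)
  Q(x) ← Q(x) + C d_n / (2N(x));  D ← D + φ d_n
```

In exact arithmetic this reproduces (1). Each list entry is inserted and removed once, so the amortized cost per transition is $O(n_A)$, as for Q-learning.

## 5 Optimal trace for Q-learning

From now on we take $\sigma\equiv1$. We change coordinates by $M^{1/2}$ and keep the same letters for $F,B,A,G,R,\Sigma$. Put

$$T=\sqrt\tau\,M^{1/2}KM^{-1/2}.$$

Since $\tau\mu^TK\le\mu^T$, Jensen's inequality gives $\|T\|\le1$ in the Euclidean norm. In these coordinates,

$$G=(I-\rho T)^{-1},\qquad\Sigma^*=GG^T,\qquad B=F(I-\rho T),\qquad R\succeq FF^T.$$

The last inequality follows by conditioning $z_n$ on $x_n$.

For any trace, cut or not, define

$$u_j=h_j\tau^{j/2},\qquad U(\zeta)=\sum_ju_j\zeta^j,\qquad f(\zeta)=(1-\rho\zeta)\,U(\zeta).$$

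We have $|u_j|\le\|H_j\|$, with equality for all $j$ exactly when the trace is cut. So $U$ and $f$ are continuous on the closed unit disc and analytic inside it. For a power series, $\|\cdot\|_2$ denotes the $\ell^2$ norm of the coefficients, which is also the $L^2$ norm on the unit circle.

Two simple problems constrain the trace in opposite directions. When successive states are independent, old visits only add noise. When states follow a long deterministic ring, old visits need to be updated.

**Proposition 3**

*If $\mathcal E(H)=\kappa<\infty$, then*

$$\sum_j\|H_j\|^2\le\kappa\,(2u_0-1),\tag{11}$$

$$|f(\zeta)|^2\le\kappa\,(2\operatorname{Re}f(\zeta)-1)\qquad\text{for }|\zeta|=1.\tag{12}$$

**Proof:** In both problems one action $a^*$ has mean reward 0, the others have mean reward $-1$, and an independent random sign is added to each reward. Then $V^*=0$, $a^*$ is the unique optimal action, and $\sigma\equiv1$.

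*Independent states.* Take two states, $+1$ and $-1$, with all transitions uniform. Let $v$ be the unit row vector $v(s,a)=s\sqrt{\mu(s,a)}$. The states $s_n$ are independent signs, and they are independent of the $\chi_n$. Therefore

$$vT=0,\qquad vF=u_0v,\qquad vRv^T=E\Big(\sum_jH_js_{n-j}\Big)^2=\sum_j\|H_j\|^2.$$

It follows that $v\Sigma^*v^T=1$ and $v\Sigma v^T=\sum_j\|H_j\|^2\int_0^\infty e^{-t(2u_0-1)}dt$. This gives $u_0>\frac12$ and (11).

*The ring.* Take states $0,\dots,L-1$. Action $a^*$ moves from $i$ to $i+1$ modulo $L$, and every other action moves to 0. The pairs $y_i=(i,a^*)$ satisfy $\mu(y_{i+1})=\tau\mu(y_i)$ for $i<L-1$. Hence row $y_i$ of $T$ is $e_{y_{i+1}}^T$.

Fix $|\zeta|=1$. Let $v_L$ be the unit row vector proportional to $\sum_{L/3\le i\le2L/3}\zeta^{-i}e_{y_i}^T$. As $L\to\infty$, call a bounded sequence of row vectors *negligible* if, up to $o(1)$, it is supported on exploratory pairs whose state is at least $L/4$. Write ≈ for equality up to a negligible sequence. Clearly $v_LT\approx\zeta v_L$.

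Write $F=\sum_jF_j$, with

$$F_j(x,y)=\sqrt{\mu(x)/\mu(y)}\;E[H_j\mathbb 1_{x_n=y}\mid x_{n-j}=x].$$

The arguments of $H_j$ are independent of $x_{n-j}$, so Cauchy–Schwarz gives $\|F_j\|\le\|H_j\|$. The series thus converges uniformly in $L$, and we may treat each $j$ separately. We have $F_0=u_0I$.

For $j\ge1$, consider a path of $j$ transitions from a pair $x$ whose state is at least $L/4$. If one of these transitions uses an exploratory action, the path ends at a state below $j$. There the factor $\sqrt{\mu(x)/\mu(y)}$ is exponentially small in $L$. This has two consequences.

- The matrices $F_j$, and likewise $T$, map negligible sequences to negligible sequences.
- For $L/3\le i\le2L/3$, row $y_i$ of $F_j$ is $u_je^T_{y_{i+j}}$, plus entries on the exploratory pairs of state $i+j$, plus exponentially small entries.

Hence $v_LF\approx U(\zeta)v_L$ and $v_LB\approx f(\zeta)v_L$. The matrices are uniformly bounded, so for each $t$,

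$$v_L(I-\rho T)e^{-tA}F\approx f(\zeta)\,e^{-t(f(\zeta)-1/2)}\,v_L.$$

Negligible sequences are asymptotically orthogonal to $v_L$. The quadratic form of $\Sigma^*$ equals 1 at $v_L(I-\rho T)$. Using $R\succeq FF^T$ and Fatou's lemma in (2), we obtain

$$\kappa\ge\int_0^\infty|f(\zeta)|^2e^{-t(2\operatorname{Re}f(\zeta)-1)}dt.$$

So at each point of the circle, either $f(\zeta)=0$ or (12) holds. Condition (12) describes a closed disc that does not contain 0. The circle is connected, and $f$ does not vanish identically on it because $f(0)=u_0\ne0$. Hence (12) holds everywhere. □

These two conditions confine $U$ to two balls, which must intersect.

**Theorem 2**

*If $\tau>\gamma^2$, every trace satisfies $\mathcal E(H)\ge k^*$, with equality only for the trace $H^*$ of MQ-learning. If $\tau\le\gamma^2$, every trace has $\mathcal E(H)=\infty$.*

**Proof:** Suppose $\mathcal E(H)=\kappa<\infty$. By (11), $\kappa\ge1$. Put $r=\sqrt{\kappa^2-\kappa}$. Completing the squares, (11) and (12) become

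$$\|U-\kappa\|_2^2+\sum_j\big(\|H_j\|^2-u_j^2\big)\le r^2,\qquad|f(\zeta)-\kappa|\le r\quad(|\zeta|=1).\tag{13}$$

If $\rho\ge1$, the point $1/\rho$ lies in the closed disc and $f(1/\rho)=0$. The maximum principle then gives $\kappa\le r$, which is false.

Let $\rho<1$ and $J(\zeta)=1/(1-\rho\zeta)$. Then $\|J\|_2=C$ and $\|J-1\|_2=\sqrt{C^2-1}$. Since $U=fJ$, (13) implies

$$\|U-\kappa\|_2\le r,\qquad\|U-\kappa J\|_2\le rC.$$

The triangle inequality gives $\kappa\sqrt{C^2-1}\le r(1+C)$. After squaring and simplifying, this is $\kappa(C-1)\le(\kappa-1)(C+1)$, that is, $\kappa\ge k^*$.

If $\kappa=k^*$, the two balls are tangent. Their single common point determines $U$, and it satisfies $\|U-\kappa\|_2=r$. By (13) the trace is then cut. So at most one trace has inefficiency $k^*$, and by Theorem 1 it is $H^*$. □

Neither Watkins' rule of cutting the trace nor the value $\lambda=1/\tau$ was assumed here. Both are forced by optimality.

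## 6 Comparison with Q(λ)

For Watkins' Q(λ) with stepsize $g/N$, put $\theta=\gamma\lambda\sqrt\tau\in[0,1)$ and $P=(I-\theta T)^{-1}$. Then $U(\zeta)=g/(1-\theta\zeta)$, and (6) becomes

$$B=gP(I-\rho T),\qquad R=\frac{g^2(P+P^T-I)}{1-\theta^2}=\frac{g^2P(I-\theta^2TT^T)P^T}{1-\theta^2}.\tag{14}$$

### 6.1 The best λ

Let $\mathcal E_\lambda$ be the infimum over $g$ of the inefficiency of Q(λ).

**Theorem 3**

*Let $\tau>\gamma^2$. Then $\mathcal E_0=\mathcal E_{1/\tau}=(2k^*-1)^2$, and*

$$\big(k^*-\tfrac12\big)^2\le\inf_\lambda\mathcal E_\lambda\le(k^*)^2.$$

*The upper bound holds for $\lambda^\circ=\dfrac1{\tau\,(1+\sqrt{1-\gamma^2/\tau})}$ and $g=C$.*

**Proof:** For the upper bounds, take

$$g=\frac{1-\rho\theta}{1-\rho^2},\qquad k=\frac{g^2(1-\rho^2)}{1-\theta^2}.$$

The following identity is checked by multiplying by $P^{-1}$ on the left and $P^{-T}$ on the right, and comparing the coefficients of $I$, $T$, $T^T$ and $TT^T$:

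$$k(B+B^T-I)-BB^T=\frac{g^2(\rho-\theta)^2}{1-\theta^2}\,P(I-TT^T)P^T\succeq0.$$

Since $B$ is invertible, $A+A^T\succ0$ and $A$ is stable. By (14), $R\preceq GBB^TG^T/(1-\theta^2)$. As $G$ commutes with $A$, (3) applies to $S=kGG^T/(1-\theta^2)$. Thus

$$\mathcal E_\lambda\le\frac{(1-\rho\theta)^2}{(1-\rho^2)(1-\theta^2)^2}.$$

This equals $C^2=(2k^*-1)^2$ at $\theta=0$ and at $\theta=\rho$. For $\lambda^\circ$ we have $\theta=\rho C/(1+C)$, $1-\rho\theta=1/C$ and $1-\theta^2=1/k^*$. The bound is then $(k^*)^2$, with $g=C$.

For the lower bounds, let κ be the inefficiency for some $(\lambda,g)$. By (11),

$$\kappa\ge\frac{g^2}{(2g-1)(1-\theta^2)}\ge\frac{\max(1,g/2)}{1-\theta^2}.$$

If $\theta\ge\rho$, this is at least $C^2$. If $\theta<\rho$, condition (12) at $\zeta=1$ gives $g>\frac{1-\theta}{2(1-\rho)}$. Hence

$$\kappa\ge\frac1{4(1-\rho)(1+\theta)}\ge\frac{C^2}4=\big(k^*-\tfrac12\big)^2.$$

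Finally let $\theta=0$. Condition (12) reads $|1-1/f|^2\le1-1/\kappa$, and

$$(1-\rho)\Big(\frac1{f(1)}-1\Big)+(1+\rho)\Big(1-\frac1{f(-1)}\Big)=2\rho.$$

So $|1-1/f|\ge\rho$ at one of the points $\pm1$, and $\kappa\ge C^2$. □

In the worst case, one-step and Monte Carlo updates are equally inefficient, and an intermediate λ is strictly better than both. But tuning λ gains at most a factor of 4, whereas changing the shape of the trace takes a square root. The table evaluates these formulas.

| γ | τ | $\mathcal E_0=\mathcal E_{1/\tau}$ | $\lambda^\circ$ | $\inf_\lambda\mathcal E_\lambda$ | MQ-learning |
|---|---|---|---|---|---|
| 0.99 | 1 | 50.3 | 0.876 | 12.5 to 16.4 | 4.04 |
| 0.99 | 0.99 | 100 | 0.918 | 25 to 30.3 | 5.50 |
| 0.999 | 1 | 500 | 0.957 | 125 to 137 | 11.7 |

### 6.2 Tuning Q(λ) to the problem

We now allow λ and $g$ to depend on the MDP. We compare the μ-weighted mean squared errors of the limit laws, which equal $\operatorname{tr}\Sigma$ in our coordinates.

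MQ-learning pays the factor $k^*$ even on easy problems. Doubling its stepsize at most doubles its inefficiency, and makes it competitive with Q(λ) on each problem separately.

**Theorem 4**

*Let $\tau\ge\gamma$ and $\sigma\equiv1$. Let $\Sigma_2$ be the covariance of the trace $2H^*$. Let $m$ be the infimum of $\operatorname{tr}\Sigma$ for Q(λ) over $0\le\lambda\le1/\tau$ and $g>0$.*

*(a) On every MDP, $\Sigma_2\preceq2k^*\Sigma^*$ and $\operatorname{tr}\Sigma_2\le22\,m$.*

*(b) If $\frac1{bn_S}\le p(s'|x)\le\frac b{n_S}$ for a fixed $b$, then as $n_S\to\infty$,*

$$\operatorname{tr}\Sigma_2\le(16+o(1))\sqrt{1-\gamma}\;m.$$

**Proof:** We first show that every Q(λ) with $\lambda\tau\le1$ satisfies

$$\operatorname{tr}\Sigma\ge\frac{\operatorname{tr}(2G-I)}{4(1-\gamma^2)}.\tag{15}$$

By (14), $R\succ0$, so we may assume that $A$ is stable. Put $q=\gamma\lambda\tau\le\gamma$, and note that $\theta\ge q$. The eigenvalue 1 of $K$ gives $g>\frac{1-q}{2(1-\gamma)}\ge\frac12$.

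If $q=\gamma$, then $A=(g-\frac12)I$ and $P=G$, and (15) is immediate.

If $q<\gamma$, then $P-\frac12I=\alpha I-\alpha'A$, where $\alpha'=\frac q{g(\gamma-q)}$ and $\alpha=\frac12+\alpha'(g-\frac12)>0$. Therefore

$$\Sigma=\frac{g^2}{1-\theta^2}\Big(2\alpha\int_0^\infty e^{-tA}e^{-tA^T}dt-\alpha'I\Big).$$

The squared Frobenius norm of $e^{-tA}$ is at least the sum of the squared moduli of its eigenvalues. Summing over the eigenvalues ζ of $K$, which satisfy $|\zeta|\le1$, we get

$$\operatorname{tr}\Sigma\ge\frac{g^2}{1-q^2}\sum_\zeta\frac{\operatorname{Re}\big(\frac1{1-q\zeta}-\frac12\big)}{\operatorname{Re}\big(g\frac{1-\gamma\zeta}{1-q\zeta}-\frac12\big)}\ge\frac g{2(1-q^2)}\sum_\zeta\frac{1-q^2|\zeta|^2}{|1-q\zeta|\,|1-\gamma\zeta|}.$$

Now use the lower bound on $g$ and the two inequalities

$$\frac{|1-q\zeta|}{|1-\gamma\zeta|}\le1+\frac{(\gamma-q)|\zeta|}{1-\gamma|\zeta|}=\frac{1-q|\zeta|}{1-\gamma|\zeta|},\qquad\frac{1+q|\zeta|}{1+q}\ge\frac{1+\gamma|\zeta|}{1+\gamma}.$$

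They show that each eigenvalue contributes at least

$$\frac{1-\gamma^2|\zeta|^2}{4(1-\gamma^2)|1-\gamma\zeta|^2}=\frac{\operatorname{Re}\big(\frac2{1-\gamma\zeta}-1\big)}{4(1-\gamma^2)}.$$

This proves (15).

For the trace $2H^*$ we have $A=\frac12I+C(I-\rho T)$ and, by (10), $R=C(1+C)(G+G^T)$. The matrix $S=(1+C)GG^T$ satisfies $AS+SA^T=R+S$. So $\Sigma_2\preceq2k^*\Sigma^*$ by (3).

Moreover $A+A^T\succeq I$, and the diagonal entries of $G$ are at least 1. Taking traces in $A\Sigma_2+\Sigma_2A^T=R$ gives

$$\operatorname{tr}\Sigma_2\le2C(1+C)\operatorname{tr}(2G-I).$$

Since $\tau\ge\gamma$, we have $C^2\le1/(1-\gamma)$. With (15), this yields

$$\operatorname{tr}\Sigma_2\le8(1+\gamma)(1+\sqrt{1-\gamma})\,m\le22\,m,$$

which proves (a).

For (b), return to the original coordinates. The matrix $G-I$ is supported on greedy columns $y$, where $\mu(y)\ge\tau/(bn_S)$, and its entries are $O(1/n_S)$. So the weighted error of the optimal gain is

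$$\sum_{x,y}\frac{\mu(x)G(x,y)^2}{\mu(y)}=n_Sn_A+O(1).$$

By (a), $\operatorname{tr}\Sigma_2\le2k^*(n_Sn_A+O(1))$. By (15), $m\ge n_Sn_A/(4(1-\gamma^2))$. Finally $8k^*(1-\gamma^2)\le16\sqrt{1-\gamma}$. □

Dense problems are those for which Garcia and Serre designed the rank-one gain of AQ-learning. That gain changes only the eigenvalue of $I-\gamma K$ attached to the constant vector. On the ring of section 5 the eigenvalue $1-\gamma e^{2\pi i/L}$ remains, so the stability condition fails when $\gamma>\frac12$ and $L$ is large. MQ-learning satisfies it on every MDP.

### 6.3 Frequent exploration

For $\tau\le\gamma^2$, Theorem 2 excludes a bound that holds for all MDPs. On the uniform problems $p\equiv1/n_S$, one can still find the best cut trace for every τ. It has the same form as before.

**Proposition 4**

*Let $\tau<1$, $\gamma>\frac12$ and $p\equiv1/n_S$. The infimum over cut traces of $\lim_{n_S\to\infty}\operatorname{tr}\Sigma/\operatorname{tr}\Sigma^*$ is the root $\kappa>1$ of*

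$$\kappa+\sqrt{\frac{\kappa^2-\kappa}{1-\tau}}=\frac1{2(1-\gamma)}.$$

*It is approached by adding a one-step update to a multiple of Watkins' trace for $\lambda=1/\gamma$.*

**Proof:** Here $T=ab^T$, for unit vectors with $a^Tb=\sqrt\tau$. So $T$ is the orthogonal sum of a zero block and a fixed $2\times2$ block with eigenvalues 0 and $\sqrt\tau$.

By (5), the quadratic form of $R$ at unit left eigenvectors for these two eigenvalues is $\|U\|_2^2$ and $\sum_{i,j}u_iu_j\tau^{|i-j|/2}$. Both are positive. Hence Σ is finite exactly when $u_0>\frac12$ and $(1-\gamma)U(\sqrt\tau)>\frac12$. The ratio then tends to its value on the zero block, which is $\|U\|_2^2/(2u_0-1)$.

This value is at most κ exactly when $\|U-\kappa\|_2\le\sqrt{\kappa^2-\kappa}$. By Cauchy–Schwarz, the maximum of $U(\sqrt\tau)$ on this ball is the left side of the stated equation. It is attained when $U-\kappa$ is proportional to $1/(1-\sqrt\tau\,\zeta)$, that is, when $h_j$ is constant for $j\ge1$. □

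This root is at most $1+\sqrt{1-\tau}/(2(1-\gamma))$. The proof of (15) did not use $\tau\ge\gamma$, so the ratio for Q(λ) with $\lambda\tau\le1$ is at least $1/(8(1-\gamma))$. Both values of λ proposed by Garcia and Serre thus reappear as the tails of optimal traces.

## 7 Conclusions

We have determined how close an eligibility trace can come to the optimal gain matrix. The answer is the factor $k^*$, and a single trace attains it. That trace consists of a one-step update and a Monte Carlo tail, and it has an explicit covariance and the cost of Q-learning. The geometric traces of TD(λ) and Q(λ) lose essentially the square of this factor.

These results are asymptotic, and they concern the current iterate of a tabular algorithm with stepsizes proportional to $1/N$. The lower bound covers weights that depend on age and on the greedy indicators. It does not cover weights that are learnt separately for each pair, although formula (9) shows that such weights can be useful when the noise is unequal. Whether they can improve on the order $(1-\gamma)^{-1/2}$ is open. So is the global convergence of MQ-learning when its policy is greedy for its own table.
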